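# A short proof of the global convergence of a descent PRP conjugate gradient method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Feng and Liu proved that the truncated descent PRP (DPRP) method with a modified strong Wolfe line search either reaches a stationary point or satisfies $\liminf\|g_k\|=0$, provided that the initial level set is bounded and the gradient is Lipschitz continuous near it. Their proof relies on the convergence theory of Gilbert and Nocedal. We give a short, self-contained proof under the same hypotheses. If the gradients stayed away from zero, the quantity $\log\|d_k\|-C\,x_k^Td_k/\|d_k\|$, for a suitable constant $C$, would tend to $+\infty$ and yet eventually decrease at every iteration. We also include a proof of their companion theorem for an Armijo-type line search.

**Mathematical subject classification:** Primary: 90C30; Secondary: 65K05.

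**Key words:** PRP method, sufficient descent, modified strong Wolfe line search, potential function, global convergence.

## 1 Introduction

Let $f:R^n\to R$ be continuously differentiable, with gradient $g$. To solve

$$\min f(x),\quad x\in R^n,$$

a nonlinear conjugate gradient method chooses steplengths $\alpha_k>0$ and scalars $\beta_k$, and sets

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k. \tag{1.1}$$

We write $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$, and $\|\cdot\|$ is the Euclidean norm. The Polak-Ribière-Polyak (PRP) method [1, 2] takes $\beta_{k+1}=g_{k+1}^Ty_k/\|g_k\|^2$.

Powell [3] showed that the PRP method can fail on a nonconvex function even with exact line searches. Gilbert and Nocedal [4] proved convergence when $\beta_k$ is replaced by its positive part and the line search ensures the Wolfe and sufficient descent conditions. Hager and Zhang [5] introduced a formula with built-in sufficient descent, together with a truncation that allows negative values of $\beta_k$. Yu and Guan [6] proposed the related DPRP formula

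$$\beta_{k+1}^{\rm DPRP}=\frac{g_{k+1}^Ty_k}{\|g_k\|^2}-t\,\frac{\|y_k\|^2\,g_{k+1}^Td_k}{\|g_k\|^4},\qquad t>\frac14, \tag{1.2}$$

and analysed it for steplengths bounded away from zero. Li, Feng and Liu [7] removed this restriction. Their main result, [7, Theorem 3.6], concerns the truncated method with a modified strong Wolfe line search. It assumes a bounded level set and a gradient that is Lipschitz continuous near that set.

The proof in [7] follows the scheme of [4]. It derives the Zoutendijk condition, shows that the changes of the unit directions are square summable, and verifies the so-called Property (\*). It then refers to [4] for the two hardest steps: a lemma that counts long steps in blocks of consecutive iterations, and the final contradiction. Property (\*) is still the tool in more recent work, such as [8, 9].

The shortest earlier argument known to us, and the closest to ours, is the one that Hager and Zhang give for their own formula [5, Lemma 3.1 and Theorem 3.2]. It avoids the counting. It still uses square summability to bound the total step length over blocks of a suitably chosen size. It then unrolls the recurrence for $\|d_k\|^2$ and estimates the resulting products, block by block, with the arithmetic-geometric mean inequality.

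Our proof compares only two consecutive iterations, by means of the potential

$$\Phi_k=\log\|d_k\|-C\,\frac{x_k^Td_k}{\|d_k\|}.$$

It needs no square summability, no blocks, no products and no Property (\*). Several ingredients are borrowed. The estimate for the change of the unit direction comes from [4], as does the insight that nearly parallel steps in a bounded set cannot be long on average. Bounding $\beta_{k+1}$ by a multiple of $\|s_k\|$, and treating its negative part as a bounded error, come from [5]. Our use of $\log z\le z-1$ corresponds to the mean inequality in [5]. The contribution of this note is the potential $\Phi_k$, which we have not seen elsewhere.

Section 2 states the algorithm, and Section 3 proves the main theorem. Section 4 treats the Armijo-type line search of [7]. No proof depends on a cited result.

## 2 Algorithm

Fix $t>1/4$ and $\eta>0$. Following [5, 7], we truncate (1.2) from below:

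$$\bar\beta_{k+1}=\max\{\beta_{k+1}^{\rm DPRP},\eta_{k+1}\},\qquad \eta_{k+1}=\frac{-1}{\|d_k\|\min\{\eta,\|g_k\|\}}. \tag{2.1}$$

The following descent property is known [6, 7] and holds for every line search.

**Lemma 2.1.** *Let the directions be given by* (1.1) *with* $\beta_k=\bar\beta_k$*, and put* $c=1-1/(4t)>0$*. As long as the gradients are nonzero,*

$$g_k^Td_k\le -c\|g_k\|^2. \tag{2.2}$$

*In particular* $d_k\ne0$*, so* (2.1) *is defined.*

**Proof.** The case $k=0$ is clear. For the next direction, put $z=g_{k+1}^Td_k/\|g_k\|^2$. Completing the square gives

$$\beta_{k+1}^{\rm DPRP}\,g_{k+1}^Td_k=z\,g_{k+1}^Ty_k-tz^2\|y_k\|^2\le\frac{\|g_{k+1}\|^2}{4t}.$$

Since $\eta_{k+1}<0$, the number $\bar\beta_{k+1}$ lies between $0$ and $\beta_{k+1}^{\rm DPRP}$. Hence $\bar\beta_{k+1}g_{k+1}^Td_k$ obeys the same upper bound, and (1.1) gives (2.2) at index $k+1$. □

**Algorithm 2.2 (The truncated DPRP method [7]).**

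**Step 0.** Choose $x_0\in R^n$, and put $d_0=-g_0$ and $k=0$.

**Step 1.** If $g_k=0$, stop.

**Step 2.** Find $\alpha_k>0$ by a line search, and put $x_{k+1}=x_k+\alpha_kd_k$.

**Step 3.** Put $d_{k+1}=-g_{k+1}+\bar\beta_{k+1}d_k$, increase $k$ by one, and return to Step 1.

In practice Step 1 tests $\|g_k\|_\infty\le\varepsilon$ for some $\varepsilon>0$. The theorems below show that this test is met after finitely many iterations.

## 3 Convergence under the modified strong Wolfe line search

Our hypotheses are those of [7].

**Assumption 3.1.**

(I) *The set* $\Omega=\{x\in R^n: f(x)\le f(x_0)\}$ *is bounded.*

(II) *There are a neighborhood* $N$ *of* $\Omega$ *and a constant* $L>0$ *such that* $\|g(x)-g(y)\|\le L\|x-y\|$ *for all* $x,y\in N$.

Thus $\Omega$ is compact, $f$ is bounded below, and there are constants $B,\gamma_1>0$ with $\|x\|\le B$ and $\|g(x)\|\le\gamma_1$ on $\Omega$.

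Given $0<\delta\le\sigma<1$ and $M>0$, the modified strong Wolfe line search requires

$$f(x_{k+1})\le f(x_k)+\delta\alpha_k\,g_k^Td_k, \tag{3.1}$$

$$|g_{k+1}^Td_k|\le\min\{M,\ \sigma|g_k^Td_k|\}. \tag{3.2}$$

The key step is a statement about sequences of vectors, in which $f$ plays no part.

**Lemma 3.2.** *Let* $x_{k+1}=x_k+s_k$ *and* $s_k=\alpha_kd_k$*, where* $\alpha_k>0$ *and* $d_k\neq0$*. Suppose that there are positive constants* $B,C,R$ *and numbers* $b_k$ *such that, for all* $k\ge 0$,

$$\|x_k\|\le B,\qquad 0\le b_k\le C\|s_k\|,\qquad \|d_{k+1}-b_kd_k\|\le R. \tag{3.3}$$

*Then* $\|d_k\|$ *does not tend to infinity.*

**Proof.** Put $\ell_k=\|d_k\|$, $u_k=d_k/\ell_k$ and $\Phi_k=\log\ell_k-C\,x_k^Tu_k$. By the triangle inequality, $|\ell_{k+1}-b_k\ell_k|\le R$. Therefore

$$\ell_{k+1}\|u_{k+1}-u_k\|=\|(d_{k+1}-b_kd_k)-(\ell_{k+1}-b_k\ell_k)u_k\|\le 2R.$$

Using $\log z\le z-1$ and $s_k^Tu_k=\|s_k\|$, we obtain

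$$\log\ell_{k+1}-\log\ell_k\le\frac{\ell_{k+1}}{\ell_k}-1\le C\|s_k\|-1+\frac{R}{\ell_k}, \tag{3.4}$$

$$x_{k+1}^Tu_{k+1}-x_k^Tu_k=\|s_k\|+x_{k+1}^T(u_{k+1}-u_k)\ge\|s_k\|-\frac{2BR}{\ell_{k+1}}. \tag{3.5}$$

Subtract $C$ times (3.5) from (3.4). The step length cancels, leaving

$$\Phi_{k+1}-\Phi_k\le-1+\frac{R}{\ell_k}+\frac{2BCR}{\ell_{k+1}}. \tag{3.6}$$

If $\ell_k\to\infty$, then (3.6) shows that $\Phi_k$ is eventually decreasing, while $\Phi_k\ge\log\ell_k-BC\to+\infty$. This is impossible. □

We can now prove [7, Theorem 3.6].

**Theorem 3.3.** *Under Assumption* 3.1*, let* $\{x_k\}$ *be produced by Algorithm* 2.2 *with steplengths satisfying* (3.1) *and* (3.2)*. Then* $g_k=0$ *for some* $k$*, or*

$$\liminf_{k\to\infty}\|g_k\|=0.$$

**Proof.** Otherwise there is $\gamma>0$ with $\|g_k\|\ge\gamma$ for all $k$. We show that $\|d_k\|\to\infty$ and that (3.3) holds, which contradicts Lemma 3.2.

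By (2.2) and (3.1), $f(x_k)-f(x_{k+1})\ge\delta c\gamma^2\alpha_k$. Hence all iterates lie in $\Omega$, and $\alpha_k\to0$ because $f$ is bounded below. By (2.2), (3.2) and the Lipschitz condition,

$$(1-\sigma)c\gamma^2\le(1-\sigma)|g_k^Td_k|\le y_k^Td_k\le L\alpha_k\|d_k\|^2.$$

(This is the classical estimate of Wolfe and Zoutendijk [10, 11].) It follows that $\|d_k\|\to\infty$.

Next, $\|x_k\|\le B$ because $x_k\in\Omega$. Put $b_k=\max\{\bar\beta_{k+1},0\}=\max\{\beta_{k+1}^{\rm DPRP},0\}$. We have $g_{k+1}^Td_k\ge-M$ and $\|y_k\|\le\min\{2\gamma_1,L\|s_k\|\}$, so (1.2) gives

$$0\le b_k\le\frac{\gamma_1\|y_k\|}{\gamma^2}+\frac{tM\|y_k\|^2}{\gamma^4}\le C\|s_k\|,\qquad C=L\left(\frac{\gamma_1}{\gamma^2}+\frac{2tM\gamma_1}{\gamma^4}\right).$$

Finally, $\eta_{k+1}\le\bar\beta_{k+1}-b_k\le0$ by (2.1), so

$$\|d_{k+1}-b_kd_k\|\le\|g_{k+1}\|+|\eta_{k+1}|\,\|d_k\|\le\gamma_1+\frac{1}{\min\{\eta,\gamma\}}=:R.$$

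Thus (3.3) holds, and we have the contradiction. □

**Remark 3.4.** The proof uses only one side of (3.2). Theorem 3.3 therefore remains true when (3.2) is relaxed to $g_{k+1}^Td_k\ge-\min\{M,\sigma|g_k^Td_k|\}$.

**Remark 3.5.** The same potential proves the theorem of Gilbert and Nocedal [4, Theorem 4.3] on which [7] relies. That theorem assumes Assumption 3.1, $x_k\in\Omega$, $\beta_k\ge0$, sufficient descent, the Zoutendijk condition $\sum(g_k^Td_k)^2/\|d_k\|^2<\infty$, and Property (\*). Its conclusion is $\liminf\|g_k\|=0$.

Suppose that $\inf\|g_k\|>0$. Sufficient descent and the Zoutendijk condition then give $\|d_k\|\to\infty$. Property (\*) supplies $b>1$ and $\lambda>0$ such that $\beta_{k+1}\le b$ for all $k$, and $\beta_{k+1}\le1/(2b)$ whenever $\|s_k\|\le\lambda$. Hence $\beta_{k+1}\le\frac12+(b/\lambda)\|s_k\|$. Take $b_k=\beta_{k+1}$, $C=b/\lambda$ and $R=\gamma_1$ in the proof of Lemma 3.2. The only change is that $-1$ becomes $-\frac12$ in the last member of (3.4) and in (3.6), and the contradiction stands.

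## 4 Convergence under an Armijo-type line search

Fix $\delta_1>0$ and $\rho\in(0,1)$. The second line search of [7] takes for $\alpha_k$ the largest $\alpha\in\{\rho,\rho^2,\dots\}$ with

$$f(x_k+\alpha d_k)-f(x_k)<-\delta_1\alpha^2\|d_k\|^4. \tag{4.1}$$

Such a number exists because $g_k^Td_k<0$. The next result is [7, Theorem 4.2], which we include for completeness. It does not need Lemma 3.2, and the proof is a condensed form of the one in [7].

**Theorem 4.1.** *Under Assumption* 3.1*, let* $\{x_k\}$ *be produced by Algorithm* 2.2 *with the line search* (4.1)*. Then* $g_k=0$ *for some* $k$*, or* $\liminf_{k\to\infty}\|g_k\|=0$.

**Proof.** Suppose again that $\|g_k\|\ge\gamma>0$ for all $k$. By (4.1), the iterates lie in $\Omega$ and $\alpha_k\|d_k\|^2\to0$. Since (2.2) gives $\|d_k\|\ge c\gamma$, we also have $\alpha_k\to0$ and $\|s_k\|\to0$.

For large $k$, the trial step $a_k=\alpha_k/\rho$ therefore violates (4.1). Moreover, the segment from $x_k$ to $x_k+a_kd_k$ lies in $N$ for large $k$, because $\Omega$ is compact. The mean value theorem yields

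$$-\delta_1a_k^2\|d_k\|^4\le f(x_k+a_kd_k)-f(x_k)\le-c\gamma^2a_k+La_k^2\|d_k\|^2.$$

Thus $c\gamma^2\le a_k\|d_k\|^2\,(L+\delta_1\|d_k\|^2)$. As $a_k\|d_k\|^2\to0$, this forces $\|d_k\|\to\infty$.

On the other hand, $|\bar\beta_{k+1}|\le|\beta_{k+1}^{\rm DPRP}|$, so (1.1) and (1.2) give

$$\frac{\|d_{k+1}\|}{\|d_k\|}\le\frac{\gamma_1}{\|d_k\|}+\frac{\gamma_1L}{\gamma^2}\|s_k\|+\frac{2t\gamma_1^2L}{\gamma^4}\,\alpha_k\|d_k\|^2\longrightarrow0.$$

This is incompatible with $\|d_k\|\to\infty$. □

## 5 Conclusion

Under the hypotheses of Li, Feng and Liu, the global convergence of the truncated DPRP method with the modified strong Wolfe line search reduces to the one-step inequality (3.6). A long step may increase $\log\|d_k\|$, but it also moves the iterate forward through a bounded set, and the two effects cancel in $\Phi_k$. The algorithm is unchanged, so we refer to [7] for numerical results.
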